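\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]

\newcommand{\vs}{\bm{s}}
\newcommand{\va}{\bm{a}}
\newcommand{\bS}{\boldsymbol{\mathcal S}}
\newcommand{\bA}{\boldsymbol{\mathcal A}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ns}{\Pi_{\mathrm{ns}}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\igm}{igm}
\DeclareMathOperator{\price}{pod}
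\DeclareMathOperator{\Proj}{Proj}

\title{Reward-Robust IGM Forces Additive Value Decomposition\\
in Cooperative Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value decomposition methods rest on the \emph{individual-global-max} (IGM) principle: agents that see only their own states can find an optimal joint action. An additive Q-function, as in VDN, is sufficient for IGM. Richer architectures such as QMIX and QPLEX were built because it is not necessary. We prove that it \emph{is} necessary, up to a state-dependent baseline, once IGM is required to survive changes in the agents' local rewards. We first characterize the games with this property exactly, under any observation structure, by a finite linear test. Our main result is quantitative and holds for every finite $N$-agent game on a product state space, with effective horizon $H=1/(1-\gamma)$. If the optimal Q-function is at distance $\alpha$ from the additive-plus-baseline class, then some change of local rewards moves the optimal values by at most $\alpha$, and makes every decentralized protocol lose $\Omega\big(\alpha/(H^2\log^4(NH))\big)$ from some initial distribution. The bound does not depend on the numbers of states and actions. Hence, in the worst case over local rewards, the approximation error of additive critics and the price of decentralization agree up to horizon factors and a polylogarithm of $N$. As a consequence, reward-robust IGM alone makes a game learnable from a simulator in polynomial time, at every discount factor.
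\end{abstract}

\section{Introduction}

Q-learning turns a value function into a policy by maximizing over actions. In cooperative multi-agent reinforcement learning (MARL) this step is an obstacle, since there are exponentially many joint actions and each agent must choose its part from local information. Value decomposition methods remove the obstacle by using only critics whose joint maximizer can be found agent by agent. This requirement is the \emph{individual-global-max} (IGM) principle \citep{son}.

The simplest critics that satisfy IGM are sums of per-agent terms, as in VDN \citep{sunehag}. Many other functions satisfy it too, and a long line of architectures has been designed to represent them. It runs from QMIX \citep{rashid} to QPLEX \citep{qplex} and QFIX \citep{baisero}, the last two covering the whole IGM class. Much less is known about the \emph{games} that obey the principle. \citet{dou} asked how to recognize them, and gave a sufficient condition: both the reward and the transition kernel are sums of per-agent terms. The characterizations that we know of (Section~\ref{sec:vd}) say when a Q-function is additive, and not when IGM holds. This leaves a basic question open. Is there a family of games whose structure makes decentralized execution optimal, but which additive critics cannot represent?

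For one fixed reward, IGM says nothing about the dynamics: any game satisfies it once each agent is heavily penalized for leaving a prescribed policy. We therefore ask that IGM survive changes in the agents' \emph{local} rewards, such as action costs, bonuses for local goals, and action masks. Under this requirement the answer is no. On a product state space, the optimal Q-function must have the form
\begin{equation}\label{eq:form}
Q^*(\vs,\va)=b(\vs)+\sum_{i=1}^N q_i(s^i,a^i).
\end{equation}
So mixers more expressive than \eqref{eq:form} are needed to represent $Q^*$ only when IGM fails, or holds because of the particular reward.

Our first result is an exact characterization under arbitrary observation structures (Theorem~\ref{thm:exact}). The only non-additive terms that it permits are among agents with identical information. Exact IGM is rare, so the more important question is whether the conclusion is stable. The exact argument changes one agent at a time, and its errors add up over the team. Our second and main result (Theorem~\ref{thm:main}) avoids this accumulation. On product state spaces, a violation of \eqref{eq:form} can always be converted into a violation of IGM that is smaller only by a factor $O(H^2\log^4(NH))$, where $H=1/(1-\gamma)$. This holds even against agents with memory and shared randomness. We also show that this factor cannot be smaller than order $\log N$, or than order $H$. Finally, we deduce a polynomial-time learning guarantee whose only structural assumption is approximate reward-robust IGM (Theorem~\ref{thm:learn}).

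\section{Preliminaries \& Background}
Subsection~\ref{sec:mg} sets up the games, and Subsection~\ref{sec:vd} reviews value decomposition and its theory. Subsection~\ref{sec:measures} defines the quantities that our main theorem compares.

\subsection{Multi-Agent Markov Games}\label{sec:mg}
A cooperative Markov game has $N\geqslant2$ agents, a finite state space $\bS$, a finite joint action space $\bA=\prod_i\mathcal A^{(i)}$, a transition kernel $\PP$, a team reward $R$, and a discount factor $\gamma\in[0,1)$. In state $\vs$, agent $i$ sees a local state $s^i$, which is a function of $\vs$. Neither $R$ nor $\PP$ is assumed to have any structure.

\begin{Definition}[Rectangular Game]
A game is rectangular if $\bS$ is a union of blocks $\mathcal S^{(1)}_t\times\dots\times\mathcal S^{(N)}_t$ and $s^i$ is the $i$-th coordinate of $\vs$. Every factor must have at least two elements, and the factors of an agent in different blocks must be disjoint.
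\end{Definition}
A single block is the model of \citet{dou} with finite local spaces, and is what we mean by a product state space. Several blocks allow a public signal such as time. For example, take a finite-horizon Dec-POMDP in which every agent has at least two observations and every joint observation has positive probability. Its joint histories form one block per time step.

We will vary the reward, so for any reward function $\rho$ we write $V^\pi_\rho$, $Q^\pi_\rho$ and $A^\pi_\rho=Q^\pi_\rho-V^\pi_\rho$ for the value, action-value and advantage functions of a stationary policy $\pi$. A star denotes the optimum over all policies, including centralized ones. We write
\[
[\PP V](\vs,\va)=\E_{\vs'\sim\PP(\cdot|\vs,\va)}V(\vs'),\qquad h(\vs,\pi)=\E_{\va\sim\pi(\cdot|\vs)}h(\vs,\va).
\]
Two standard facts are used throughout. First,
\begin{equation}\label{eq:pd}
A^*_\rho(\cdot,\pi)\geqslant-\varepsilon\quad\Longrightarrow\quad V^\pi_\rho\geqslant V^*_\rho-H\varepsilon .
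\end{equation}
Second, \emph{shaping} the reward $\rho$ into $\rho+\gamma\PP W-W$ subtracts $W$ from all value and action-value functions, and leaves all advantages unchanged \citep{ng}. In particular $A^\pi_\rho$, regarded as a reward, is a shaped version of $\rho$.

\subsection{Value Decomposition Algorithms}\label{sec:vd}
Let $\cD$ be the space of \emph{additive} functions $\sum_i r_i(s^i,a^i)$, and let $\cU\subseteq\cD$ be the space of functions $\sum_i u_i(s^i)$. A \emph{decentralized policy} is a deterministic map $\sigma(\vs)=(\sigma^1(s^1),\dots,\sigma^N(s^N))$.

\begin{Definition}[IGM Condition]
A function $Q:\bS\times\bA\to\mathbb R$ satisfies IGM if some decentralized policy is greedy with respect to $Q$ at every state.
\end{Definition}
This is the usual condition when maximizers are unique, and it is weaker when there are ties. VDN uses critics in $\cD$. QMIX passes local utilities through a monotone state-dependent mixer, of which \eqref{eq:form} is the case with unit weights and a state-dependent bias. QPLEX and QFIX multiply local advantages by positive weights that may depend on the joint state and action.

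\paragraph{Earlier theory.} \citet{wang} analyze fitted Q-iteration with factorized critics, and show that the additive version can diverge. \citet{dou} call a game \emph{decomposable} if $R\in\cD$ and $\PP(\vs'|\vs,\va)=\sum_iF_i(\vs'|s^i,a^i)$. They show that these are the games in which every Bellman backup is additive. \citet{park} give a related characterization for networked zero-sum games. The closest result to ours is that of \citet{chen}. For a fixed policy, they prove that $Q^\pi$ splits into per-agent terms for all local rewards exactly when the transition matrix is a linear combination of tensor products. Here each term depends only on that agent's reward. The necessity statements in all these works assume an additive decomposition. Ours assume only that the \emph{maximizer} is decentralized.

\paragraph{Related ideas.} Deriving an additive representation from an ordinal independence property is a classical theme in utility theory \citep{debreu,gorman}. Recovering values from optimal choices as incentives vary is the envelope argument of mechanism design \citep{milgrom}. The stability of additivity for set functions goes back to \citet{kalton}; see also \citet{chierichetti} and \citet{feige}. Those stability results start from a bound on second differences. In our problem, obtaining such a bound is the main difficulty.

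\subsection{Measuring Decomposability}\label{sec:measures}
Call a stationary policy $\pi$ \emph{no-signaling} if, for every $i$, the law $\pi^i(\cdot|s^i)$ of $a^i$ under $\pi(\cdot|\vs)$ depends only on $s^i$. These policies form a polytope $\ns$, which contains all mixtures of decentralized policies. Define
\[
\add(Q)=\min_{b:\bS\to\mathbb R,\ q\in\cD}\nrm{Q-b-q},\qquad
\igm(Q)=\min_{\pi\in\ns}\max_{\vs}\Big[\max_{\va}Q(\vs,\va)-Q(\vs,\pi)\Big].
\]
Adding a function of the state changes neither quantity, and adding an element of $\cD$ does not change $\add$.

A \emph{protocol} lets each agent act on its own history and on a shared random seed. The \emph{price of decentralization} $\price(\rho)$ is the gap between the optimal return for $\rho$ and the return of the best protocol, in the worst case over initial distributions. The protocol may depend on the initial distribution.

\begin{Lemma}\label{lem:easy}
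For every $Q$, we have $\igm(Q)\leqslant2\add(Q)$. For every reward $\rho$,
\[
\igm(Q^*_\rho)\leqslant\price(\rho)\leqslant2H\add(Q^*_\rho).
\]
\end{Lemma}
The proof is in Appendix~\ref{app:exact}. This is the familiar direction, from additivity to decentralization. The rest of the paper concerns its converse.

\section{Games with Reward-Robust IGM}\label{sec:exact}
We begin with the exact case, where the observation structure can be arbitrary.

\begin{Definition}[Reward-Robust IGM]
A game has reward-robust IGM if $Q^*_{R+r}$ satisfies IGM for every $r\in\cD$.
\end{Definition}

Agents with the same information can coordinate perfectly, and the characterization must allow for this. A \emph{cell} of agent $i$ is a nonempty set of the form $\{\vs:s^i=x\}$. For a cell $C$, let $T_C$ be the set of agents that have $C$ as a cell. At each state $\vs$, the sets $T_C$ with $C\ni\vs$ partition the agents. Let $\cD^+\supseteq\cD$ be the space of functions
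\[
h(\vs,\va)=\sum_{C\ni\vs}h_C(\va^{T_C}).
\]
If no two agents have a common cell, then $\cD^+=\cD$. This is the case in every rectangular game.

\begin{Theorem}[Main Theorem 1: Exact Setting]\label{thm:exact}
Fix any game and any decentralized policy $\sigma_0$. The following are equivalent.
\begin{enumerate}
\item[(1)] The game has reward-robust IGM.
\item[(2)] $A^*_{R+r}\in\cD^+$ for every $r\in\cD$.
\item[(3)] $A^{\sigma_0}_R\in\cD^+$, and $A^{\sigma_0}_{\one_C}\in\cD^+$ for every cell $C$.
\end{enumerate}
\end{Theorem}
Condition (1) concerns a continuum of control problems. Condition (3) involves no maximization, and can be checked by linear algebra in time polynomial in the size of the game's table. This answers the recognition question of \citet{dou} for reward-robust IGM. The next statement relates these games to their decomposable games.

\begin{Corollary}\label{cor:exact}
If $\cD^+=\cD$, then reward-robust IGM is also equivalent to each of the following.
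\begin{enumerate}
\item[(4)] For every $r\in\cD$, a decentralized policy $\sigma$ is optimal whenever no single agent can increase $\sum_{\vs}V^\sigma_{R+r}(\vs)$ by changing its own map $\sigma^i$.
\item[(5)] There are a reward and a possibly signed kernel of the form
\[
\widetilde R(\vs,\va)=R_0(\vs)+\sum_iR_i(s^i,a^i),\qquad
\widetilde\PP(\vs'|\vs,\va)=F_0(\vs'|\vs)+\sum_iF_i(\vs'|s^i,a^i),
\]
such that $Q^\sigma_{R+r}=\widetilde R+r+\gamma\widetilde\PP V^\sigma_{R+r}$ for all $r\in\cD$ and all decentralized $\sigma$.
\end{enumerate}
\end{Corollary}
Both results are proved in Appendix~\ref{app:exact}. By (4), games in which decentralization is always lossless also have no suboptimal pure equilibria. By (5), their value functions are those of a decomposable game with an arbitrary \emph{uncontrolled} part $(R_0,F_0)$ added.

\section{Stability Analysis in General Games}\label{sec:stable}
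We now take an arbitrary rectangular game with $\alpha=\add(Q^*_R)>0$, and look for local rewards under which IGM fails by nearly $\alpha$. The plan is to suppose that there are none. We then use local incentives to steer all agents simultaneously to any prescribed decentralized policy, while keeping the optimal value almost constant. At the end, the incentives give an additive approximation to that policy's advantage.

We first remove the additive part of the game. Let $b+\sum_iq_i$ be a best approximation of $Q^*_R$, and put
\[
g_i(x,a)=\max_{a'}q_i(x,a')-q_i(x,a),\qquad g=\sum_ig_i,\qquad f=A^*_R+g.
\]
Then $\nrm f\leqslant2\alpha$ and $\add(f)=\alpha$. For $r\in\cD$, write $Z_r=V^*_{f+r}$. By shaping,
\begin{equation}\label{eq:shift}
Z_r=V^*_{R+g+r}-V^*_R,\qquad A^*_{f+r}=A^*_{R+g+r}.
\end{equation}
The hypothesis that we will refute, for a suitable $\varepsilon$, is the following.

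\begin{Assumption}\label{ass}
For every $r\in\cD$ with $\nrm{Z_r}\leqslant\alpha$, we have $\igm(Q^*_{f+r})\leqslant\varepsilon$.
\end{Assumption}

Call $(r,\pi)\in\cD\times\ns$ a \emph{good pair} if $A^*_{f+r}(\vs,\pi)\geqslant-\varepsilon$ for all $\vs$. A near-optimal policy can respond discontinuously to a change of reward. For this reason we let the new reward depend on the new policy, and find the two together as a fixed point.

\begin{Lemma}[One Step]\label{lem:step}
Under Assumption~\ref{ass}, let $(r_0,\pi_0)$ be a good pair, and let $\kappa\geqslant0$ satisfy $\nrm{Z_{r_0}}+H(\varepsilon+\kappa)\leqslant\alpha/2$. Let $\pi\mapsto r_\pi$ be a continuous map from $\ns$ to $\cD$ such that, for all $\vs$ and $\pi$,
\begin{equation}\label{eq:two}
(r_\pi-r_0)(\vs,\pi_0)\geqslant0,\qquad (r_\pi-r_0)(\vs,\pi)\leqslant\kappa .
\end{equation}
Then there is a good pair $(r_\pi,\pi)$ with $\nrm{Z_{r_\pi}-Z_{r_0}}\leqslant H(\varepsilon+\kappa)$.
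\end{Lemma}

We apply the lemma to penalties whose strength increases with the expected cost that an agent incurs, in the spirit of the parametrization of monotone operators by \citet{minty}. Changing their slope by a factor $1+\theta$ turns out to cost only $\kappa=O(\theta^2\alpha)$ for the whole team. About $\theta^{-1}\log(N/\theta)$ such changes switch a penalty on or off. The total drift is therefore nearly linear in $\theta$, and only logarithmic in $N$.

\begin{Lemma}[Steering]\label{lem:path}
Let Assumption~\ref{ass} hold with $\varepsilon=\theta^2\alpha$, where $0<\theta\leqslant1/3$. Suppose that
\[
D\triangleq42H\theta\log_2(N/\theta^2)\,\alpha\leqslant\alpha/2 .
\]
Then for every decentralized policy $\sigma$ there is $u\in\cU$ with $\nrm{f(\cdot,\sigma)+u}\leqslant2D$.
\end{Lemma}

This gives a separate approximation for each policy. To merge them into one, we use the rapid mixing of random recombination \citep{rabani}.

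\begin{Lemma}[Gluing]\label{lem:glue}
In a rectangular game, let $h:\bS\times\bA\to\mathbb R$. If $h(\cdot,\sigma)$ is within $\beta$ of $\cU$ for every decentralized $\sigma$, then $h$ is within $22\beta\log_2(2N)$ of $\cD$. Both distances are in the supremum norm.
\end{Lemma}

For small $\theta$, the last two lemmas give $\add(f)<\alpha$, which is a contradiction. This leads to our main result.

\begin{Theorem}[Main Theorem 2: Approximate Setting]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds with $\Lambda=C_0H^2\log_2^4(2NH)$. In every rectangular game, with $\alpha=\add(Q^*_R)$,
\[
\frac{\alpha}{\Lambda}\ \leqslant\ \sup\Big\{\igm(Q^*_{R+r})\ :\ r\in\cD,\ \nrm{V^*_{R+r}-V^*_R}\leqslant\alpha\Big\}\ \leqslant\ 4\alpha .
\]
\end{Theorem}

The proofs are in Appendix~\ref{app:stable}. The rewards $r$ in the theorem may penalize some actions heavily; what is bounded is their effect on the optimal value. When all rewards are additive, the theorem becomes a statement about the dynamics alone.

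\begin{Corollary}\label{cor:kernel}
For the kernel $\PP$ of a rectangular game, define
\[
\mathsf{Add}(\PP)=\sup_r\frac{\add(Q^*_r)}{\nrm{V^*_r}},\qquad
\mathsf{PoD}(\PP)=\sup_r\frac{\price(r)}{\nrm{V^*_r}},
\]
where the suprema range over $r\in\cD$ with $V^*_r\neq0$. Then
\[
\mathsf{Add}(\PP)/(2\Lambda)\ \leqslant\ \mathsf{PoD}(\PP)\ \leqslant\ 2H\cdot\mathsf{Add}(\PP).
\]
\end{Corollary}

We do not know the optimal exponents in $\Lambda$. However, neither the logarithm nor the horizon can be removed from Theorem~\ref{thm:main}, and neither can rectangularity.

\begin{Proposition}\label{prop:limits}
For each of the following there is a game with $\igm(Q^*_{R+r})\leqslant1$ for all $r\in\cD$.
\begin{enumerate}
\item[(a)] For every $N$: the game is rectangular, $\gamma=0$, and $\add(Q^*_R)\geqslant\frac14\log_2N$.
\item[(b)] For every $\gamma$: the game is rectangular, $N=2$, and $\add(Q^*_R)\geqslant H/4$.
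\item[(c)] For every even $N$: the game is not rectangular, $\gamma=0$, and $\add(Q^*_R)\geqslant N/4$.
\end{enumerate}
\end{Proposition}
The constructions are in Appendix~\ref{app:limits}.

\section{Convergence Analysis under Reward-Robust IGM}\label{sec:learn}
IGM for a single reward does not make a game learnable. The reward $\one\{\va=\bm w\}$ with $\gamma=0$ satisfies it, and finding $\bm w$ takes exponentially many queries. We now show that the reward-robust version does.

Let $\bS=\mathcal S^N$ with $|\mathcal S|\geqslant2$, let $\bA=\mathcal A^N$, and put $m=|\mathcal S||\mathcal A|$ and $Q_{\max}=H\nrm R$. The learner has a simulator of the original game only, which it may query at any $(\vs,\va)$. Define
\[
\varepsilon^\star=\sup\big\{\igm(Q^*_{R+r})\ :\ r\in\cD,\ \nrm{V^*_{R+r}}\leqslant2Q_{\max}\big\}.
\]
The baseline in \eqref{eq:form} can be an arbitrary function on an exponentially large space. Algorithm~\ref{alg} therefore cancels it by subtracting paired rollouts.

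\begin{algorithm}[ht]
\caption{Multi-Agent Fitted Advantage Iteration}\label{alg}
\textbf{Input:} simulator, number of iterations $K$, sample size $n$, decentralized policy $\sigma_0$.
\begin{algorithmic}[1]
\FOR{$k=0,\dots,K-1$}
\STATE Draw $(\vs_j,\va_j)$, $j\in[n]$, independently and uniformly.
\STATE From each $\vs_j$, run two $K$-step rollouts of $\sigma_k$, replacing the initial action by $\va_j$ in the first. Let $Y_j$ be the first discounted return minus the second.
\STATE For all $i,x,a$, set $\hat q_i(x,a)=\frac mn\sum_jY_j\one\{(s^i_j,a^i_j)=(x,a)\}$.
\STATE For all $i,x$, choose $\sigma^i_{k+1}(x)\in\arg\max_a\hat q_i(x,a)$.
\ENDFOR
\end{algorithmic}
\textbf{Output:} the decentralized policy $\sigma_K$.
\end{algorithm}

\begin{Theorem}\label{thm:learn}
Every decentralized policy $\sigma$ satisfies $\add(Q^\sigma_R)\leqslant\Lambda\varepsilon^\star$. Consequently, with probability at least $1-\delta$, Algorithm~\ref{alg} uses $2nK^2$ queries and achieves
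\[
\nrm{V^*_R-V^{\sigma_K}_R}\leqslant8H^2\Lambda\sqrt{Nm}\,\varepsilon^\star+H^2NQ_{\max}\bigg(4m\sqrt{\frac{2\log(2NmK/\delta)}{n}}+6\gamma^K\bigg).
\]
\end{Theorem}
The proof is in Appendix~\ref{app:learn}. Under reward-robust IGM we have $\varepsilon^\star=0$, so any accuracy is reached in polynomial time, at every discount factor. The new part of the theorem is its first sentence. The rest follows the analysis of policy iteration with misspecified linear features \citep{bertsekas,lattimore}. \citet{tkachuk} apply that analysis to MARL under the \emph{assumption} that all Q-functions are nearly additive. Here near-additivity, up to a baseline, is derived from IGM.

\section{Conclusion}
IGM is much weaker than additivity as a condition on one function. As a condition on a rectangular game that must survive changes of local rewards, it is equivalent to additivity of the optimal advantage. The equivalence is stable, with a loss that is polylogarithmic in the number of agents and independent of the numbers of states and actions. Thus VDN with a state baseline represents every such game, and its error measures how badly decentralized execution can fail.

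These statements concern the worst case over local rewards and initial states. They leave room for richer mixers to help on one fixed task. It remains to determine the best factor in Theorem~\ref{thm:main}, for which we have the lower bounds $\Omega(\log N)$ and $\Omega(H)$ and the upper bound $O(H^2\log^4(NH))$. It would also be useful to extend the theorem to continuous local states, with local rewards restricted to a smooth class.

\newpage
\appendix

\section{Proofs of Results in Sections 2 and \ref{sec:exact}}\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:easy}}
Let $b+\sum_iq_i$ be a best approximation of $Q$. The decentralized policy that maximizes each $q_i$ comes within $2\add(Q)$ of $\max_{\va}Q(\vs,\va)$ at every state. This proves the first claim and, with \eqref{eq:pd}, the upper bound on $\price(\rho)$.

By the minimax theorem, there is a distribution $\nu$ on $\bS$ such that $\E_{\vs\sim\nu}[-A^*_\rho(\vs,\pi)]\geqslant\igm(Q^*_\rho)$ for all $\pi\in\ns$. The first joint action of any protocol is drawn from some $\pi\in\ns$. Its return from $\vs$ is then at most $Q^*_\rho(\vs,\pi)$. So every protocol loses at least $\igm(Q^*_\rho)$ when started from $\nu$.\qed

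\subsection{Proof of Theorem~\ref{thm:exact}}
We use two properties of a function $h\in\cD^+$. It satisfies IGM, because the agents in $T_C$ can play a fixed maximizer of $h_C$ on $C$. Also, $h(\cdot,\sigma)\in\cU$ for every decentralized $\sigma$, because $\sigma^{T_C}$ is constant on $C$ and $\cU$ is spanned by the indicators of cells. The first property gives $(2)\Rightarrow(1)$.

\medskip\noindent\textbf{Step 1 ($(1)\Rightarrow(3)$).}
Fix $r\in\cD$ and let $h=A^{\sigma_0}_{R+r}$. It suffices to show that $h\in\cD^+$, since $A^{\sigma_0}_{\one_C}=A^{\sigma_0}_{R+\one_C}-A^{\sigma_0}_R$. By shaping, $Q^*_{h+r'}$ satisfies IGM for every $r'\in\cD$.

Call a decentralized policy $\sigma$ \emph{flat} if $h(\cdot,\sigma)\in\cU$. The policy $\sigma_0$ is flat, since $h(\cdot,\sigma_0)=0$. Let $\sigma$ be flat, and let $\bar\sigma$ be obtained from it by changing the action of one agent $i$, on one of its cells $C$, to a different action $e$. We claim that
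\begin{equation}\label{eq:const}
d(\vs)\triangleq h(\vs,\bar\sigma)-h(\vs,\sigma)\quad\text{is constant on }C.
\end{equation}
Take $\eta>0$, put $p=\eta-\max_Cd$, and consider the reward
\[
\rho(\vs,\va)=h(\vs,\va)-h(\vs,\sigma)+p\,\one\{\vs\in C,\ a^i=e\}-M\sum_j\one\big\{a^j\notin\{\sigma^j(s^j),\bar\sigma^j(s^j)\}\big\}.
\]
It lies in $h+\cD$. Choose $M$ so large that every joint action other than $\sigma(\vs)$ and $\bar\sigma(\vs)$ has reward below $-H\eta$. We have $\rho(\cdot,\sigma)=0$, and $\rho(\cdot,\bar\sigma)=d+p\leqslant\eta$ on $C$. Hence $0\leqslant V^*_\rho\leqslant H\eta$, and no penalized action is optimal. By IGM, one of $\sigma$ and $\bar\sigma$ is optimal. It is not $\sigma$, whose value is zero, because $V^*_\rho\geqslant\eta$ at a maximizer of $d$ on $C$. So for $\vs\in C$,
\[
0\leqslant V^*_\rho(\vs)=Q^*_\rho(\vs,\bar\sigma)\leqslant d(\vs)+p+\gamma H\eta=d(\vs)-\max_Cd+H\eta .
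\]
Letting $\eta\to0$ proves \eqref{eq:const}. Since $d$ vanishes outside $C$, the policy $\bar\sigma$ is flat. By induction, all decentralized policies are flat, and \eqref{eq:const} holds for every change of this kind.

Now fix $\vs$, and let agents $i$ and $j$ have different cells at $\vs$. After exchanging them if necessary, there is a state $\bar\vs$ with $\bar s^i=s^i$ and $\bar s^j\neq s^j$. For a change by agent $i$ on its cell at $\vs$, \eqref{eq:const} gives $d(\vs)=d(\bar\vs)$. The right side does not depend on $\sigma^j(s^j)$. Since $\sigma$ is arbitrary, all mixed second differences of $h(\vs,\cdot)$ in the pair $(a^i,a^j)$ vanish. Thus $h(\vs,\cdot)$ is additive across the groups $T_C$ with $C\ni\vs$. As $h(\vs,\sigma_0)=0$, this means that
\[
h(\vs,\va)=\sum_{C\ni\vs}h\big(\vs,(\va^{T_C},\sigma_0^{-T_C}(\vs))\big).
\]
The term of $C$ arises from $\sigma_0$ by changing the actions of the agents in $T_C$ on $C$, one at a time. By \eqref{eq:const}, it does not depend on $\vs\in C$. Therefore $h\in\cD^+$.

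\medskip\noindent\textbf{Step 2 ($(3)\Rightarrow(2)$).}
Let $\cW=\{V:\gamma\PP V-V\in\cD^+\}$. For $u\in\cU$ we have $A^{\sigma_0}_u=u+\gamma\PP V^{\sigma_0}_u-V^{\sigma_0}_u$, so (3) and linearity give $V^{\sigma_0}_u\in\cW$. The map $u\mapsto V^{\sigma_0}_u$ is injective, and hence $\dim\cW\geqslant\dim\cU$.

For any decentralized $\sigma$, the injective linear map $V\mapsto V-\gamma[\PP V](\cdot,\sigma)$ sends $\cW$ into $\cU$. By dimension, it is onto $\cU$. So for $h\in\cD^+$, the solution $V^\sigma_h$ of $V-\gamma[\PP V](\cdot,\sigma)=h(\cdot,\sigma)$ lies in $\cW$, and $A^\sigma_h\in\cD^+$. Taking $h=A^{\sigma_0}_R+r$ and undoing the shaping, we obtain
\begin{equation}\label{eq:all}
V^\sigma_{R+r}\in V^{\sigma_0}_R+\cW,\qquad A^\sigma_{R+r}\in\cD^+
\end{equation}
for all $r\in\cD$ and all decentralized $\sigma$. Let $\sigma$ maximize $\sum_{\vs}V^\sigma_{R+r}(\vs)$ among decentralized policies. By \eqref{eq:all}, $A^\sigma_{R+r}$ has a decentralized greedy policy. If $\sigma$ were not optimal, this policy would increase the sum. So $\sigma$ is optimal, and $A^*_{R+r}=A^\sigma_{R+r}\in\cD^+$.\qed

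\subsection{Proof of Corollary~\ref{cor:exact}}
Assume (3). By \eqref{eq:all}, $A^\sigma_{R+r}=\sum_iq_i(s^i,a^i)$, and we may normalize $q_i(x,\sigma^i(x))=0$ for all $i$ and $x$. If $\sigma$ is not optimal, then $q_i(s^i,a^i)>0$ for some $i$, $\vs$ and $\va$. Switching agent $i$ to $a^i$ at $s^i$ is a strict policy improvement, which proves (4). Conversely, applying (4) to a decentralized policy that maximizes the sum gives (1).

If (5) holds, then $Q^{\sigma_0}_{R+r}$ has the form \eqref{eq:form}. Hence $A^{\sigma_0}_{R+r}\in\cD$ for all $r\in\cD$, and (3) follows. Conversely, assume (3). If $\gamma=0$, take $\widetilde R=R$ and any action-independent kernel. If $\gamma>0$, let $\Xi$ be a linear projection onto $\cW$, and set
\[
\widetilde\PP=\PP\,\Xi,\qquad\widetilde R=Q^{\sigma_0}_R-\gamma\widetilde\PP V^{\sigma_0}_R .
\]
For $W\in\cW$, the function $\PP W$ is a function of the state plus an element of $\cD$. So $\widetilde\PP$ and $\widetilde R$ have the required form. By \eqref{eq:all}, $V^\sigma_{R+r}=V^{\sigma_0}_R+W$ with $W\in\cW$. Since $\PP W=\widetilde\PP W$,
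\[
Q^\sigma_{R+r}=Q^{\sigma_0}_R+r+\gamma\PP W=\widetilde R+r+\gamma\widetilde\PP V^\sigma_{R+r}.
\]
This proves (5).\qed

\section{Proofs of Lemmas and Theorems in Section \ref{sec:stable}}\label{app:stable}

\subsection{Proof of Lemma~\ref{lem:step}}
We start with a comparison. Suppose that $(r,\pi)$ is good and $(r-r')(\cdot,\pi)\leqslant\kappa$. Then \eqref{eq:pd} gives
\begin{equation}\label{eq:compare}
Z_r\leqslant V^\pi_{f+r}+H\varepsilon\leqslant V^\pi_{f+r'}+H(\varepsilon+\kappa)\leqslant Z_{r'}+H(\varepsilon+\kappa).
\end{equation}

We use the theorem of \citet{kakutani}: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values. Assumption~\ref{ass} applies only when $Z_r$ is small, so we include a cutoff variable, as in the usual proof of the Leray--Schauder principle.

For $r\in\cD$, let $X(r)$ be the set of minimizers of $\pi\mapsto\max_{\vs}[-A^*_{f+r}(\vs,\pi)]$ over $\ns$. This objective is convex in $\pi$ and continuous in $(r,\pi)$. So $X$ has nonempty convex values and a closed graph. Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\alpha/2]$, and equal to $0$ on $[\alpha,\infty)$. The correspondence
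\[
(\pi,\tau)\ \longmapsto\ X(r)\times\{\psi(\nrm{Z_r})\},\qquad\text{where } r=r_0+\tau(r_\pi-r_0),
\]
has a fixed point $(\pi,\tau)\in\ns\times[0,1]$. Let $r$ be the associated reward.

If $\nrm{Z_r}\geqslant\alpha$, then $\tau=0$ and $r=r_0$, which contradicts $\nrm{Z_{r_0}}\leqslant\alpha/2$. So Assumption~\ref{ass} applies to $r$, and $(r,\pi)$ is good. By \eqref{eq:two}, we have $(r-r_0)(\cdot,\pi)\leqslant\kappa$ and $(r_0-r)(\cdot,\pi_0)\leqslant0$. Applying \eqref{eq:compare} to both good pairs gives $\nrm{Z_r-Z_{r_0}}\leqslant H(\varepsilon+\kappa)$. It follows that $\nrm{Z_r}\leqslant\alpha/2$. Hence $\tau=1$ and $r=r_\pi$.\qed

\subsection{Proof of Lemma~\ref{lem:path}}
\textbf{Step 1 (Adaptive Penalties).}
Put $B=5\alpha$. A \emph{cost} is a function $c=\sum_ic_i(s^i,a^i)$ with $0\leqslant c_i\leqslant B$ and $\min_ac_i(x,a)=0$ for all $i$ and $x$. Given a cost and a policy $\pi\in\ns$, let
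\[
y_i^\pi(x)=\sum_a\pi^i(a|x)\,c_i(x,a)\in[0,B].
\]
For $y\geqslant0$ and $0<\lambda<\infty$, define $\eta_\lambda(y)=\min\{1,y/\lambda\}$. Also define $\eta_0\equiv1$ and $\eta_\infty\equiv0$. Each $\eta_\lambda$ is continuous and nondecreasing. We say that a good pair $(r,\pi)$ has \emph{type} $(c,\lambda)$ if, for some $u\in\cU$,
\[
r(\vs,\va)=u(\vs)-\sum_i\eta_\lambda\big(y^\pi_i(s^i)\big)\,c_i(s^i,a^i).
\]
Type $(c,0)$ means that $r=u-c$. Type $(c,\infty)$ means that $r\in\cU$, and does not depend on $c$.

Suppose that such a pair has $\nrm{Z_r}\leqslant\alpha/2$. Then
\begin{equation}\label{eq:osc}
\nrm{Q^*_{f+r}-r}=\nrm{f+\gamma\PP Z_r}\leqslant5\alpha/2 .
\end{equation}
At any state $\vs$, choose $\va$ with $c(\vs,\va)=0$. Goodness gives $Q^*_{f+r}(\vs,\va)-Q^*_{f+r}(\vs,\pi)\leqslant\varepsilon$, and so
\begin{equation}\label{eq:energy}
\sum_i\eta_\lambda\big(y^\pi_i(s^i)\big)\,y^\pi_i(s^i)=r(\vs,\va)-r(\vs,\pi)\leqslant5\alpha+\varepsilon\leqslant6\alpha .
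\end{equation}
This bound on the penalty paid by the whole team is what avoids a factor of $N$.

\medskip\noindent\textbf{Step 2 (Changing $\lambda$).}
Put $\lambda_-=\theta^2B/N$ and $\lambda_+=NB/\theta^2$. Call $\lambda$ and $\lambda'$ \emph{adjacent} in any of the following cases:
\begin{enumerate}
\item[(i)] both are positive and finite, and $(1+\theta)^{-1}\leqslant\lambda'/\lambda\leqslant1+\theta$;
\item[(ii)] $\{\lambda,\lambda'\}=\{0,\lambda_-\}$;
\item[(iii)] $\{\lambda,\lambda'\}=\{\lambda_+,\infty\}$.
\end{enumerate}
Let $(r_0,\pi_0)$ have type $(c,\lambda)$ with $\nrm{Z_{r_0}}+7H\varepsilon\leqslant\alpha/2$, and let $\lambda'$ be adjacent to $\lambda$. We claim that there is a good pair $(r,\pi)$ of type $(c,\lambda')$ with $\nrm{Z_r-Z_{r_0}}\leqslant7H\varepsilon$.

Let $\phi(y)=\int_0^y\eta_{\lambda'}(t)\,dt$, which is convex and continuously differentiable. At a state $\vs$, abbreviate $y_i=y^\pi_i(s^i)$, $\bar y_i=y^{\pi_0}_i(s^i)$ and $\bar\eta_i=\eta_\lambda(\bar y_i)$. For $\pi\in\ns$, define
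\[
r_\pi(\vs,\va)=r_0(\vs,\pi_0)+\sum_i\Big[\phi(\bar y_i)-\phi(y_i)-\phi'(y_i)\big(c_i(s^i,a^i)-y_i\big)\Big].
\]
Since $\pi_0$ is no-signaling, $r_0(\cdot,\pi_0)\in\cU$. So $r_\pi$ lies in $\cD$, is continuous in $\pi$, and has the form required by type $(c,\lambda')$. By Lemma~\ref{lem:step}, it remains to verify \eqref{eq:two} with $\kappa=6\varepsilon$.

The first inequality follows from the convexity of $\phi$:
\[
(r_\pi-r_0)(\vs,\pi_0)=\sum_i\big[\phi(\bar y_i)-\phi(y_i)-\phi'(y_i)(\bar y_i-y_i)\big]\geqslant0 .
\]
For the second, $r_0(\vs,\pi_0)-r_0(\vs,\pi)=\sum_i\bar\eta_i(y_i-\bar y_i)$ gives
\[
(r_\pi-r_0)(\vs,\pi)=\sum_iI_i(y_i),\qquad I_i(y)\triangleq\int_{\bar y_i}^{y}\big(\bar\eta_i-\eta_{\lambda'}(t)\big)\,dt .
\]

In case (i), $I_i$ is concave on $[0,\infty)$, and its derivative vanishes at $y_i^\circ=\bar y_i\lambda'/\lambda$. Moreover, $|y^\circ_i-\bar y_i|\leqslant\theta\bar y_i$ and $|I_i'(\bar y_i)|=|\eta_\lambda(\bar y_i)-\eta_{\lambda'}(\bar y_i)|\leqslant\theta\bar\eta_i$. Therefore
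\[
I_i(y_i)\leqslant I_i(y_i^\circ)\leqslant I_i'(\bar y_i)(y^\circ_i-\bar y_i)\leqslant\theta^2\bar\eta_i\bar y_i .
\]
By \eqref{eq:energy}, the sum over $i$ is at most $6\theta^2\alpha=6\varepsilon$.

In case (ii), if $\lambda=0$, then $I_i(y_i)\leqslant\int_0^\infty(1-\eta_{\lambda_-}(t))\,dt\leqslant\lambda_-$. If $\lambda'=0$, then $I_i(y_i)\leqslant(1-\bar\eta_i)\bar y_i\leqslant\lambda_-$, because $\bar\eta_i<1$ only when $\bar y_i<\lambda_-$.

In case (iii), both $\eta_\lambda$ and $\eta_{\lambda'}$ take values in $[0,B/\lambda_+]$ on $[0,B]$. So $I_i(y_i)\leqslant B^2/\lambda_+=\lambda_-$.

In the last two cases the sum is at most $N\lambda_-=5\varepsilon$. This proves the claim.

\medskip\noindent\textbf{Step 3 (The Path).}
Consider the two costs given by
\[
c_i=\min\{g_i,B\},\qquad c^\sigma_i(x,a)=B\cdot\one\{a\neq\sigma^i(x)\}.
\]
We have $f-c\geqslant f-g=A^*_R$. Also $f-c\leqslant0$, because at each $(\vs,\va)$ either $c=g$ or $c\geqslant B\geqslant\nrm f$. Thus $\max_{\va}(f-c)(\vs,\va)=0$ at every state, and $Z_{-c}=0$. By Assumption~\ref{ass}, the reward $-c$ belongs to a good pair, which has type $(c,0)$.

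Starting from this pair, we apply Step 2 with the cost $c$ along the sequence
\[
0,\ \ \lambda_-,\ \ (1+\theta)\lambda_-,\ \ (1+\theta)^2\lambda_-,\ \ \dots,\ \ \lambda_+,\ \ \infty,
\]
where the geometric part is capped at $\lambda_+$. We reach a pair of type $(c,\infty)$, which also has type $(c^\sigma,\infty)$. We then traverse the sequence backwards with the cost $c^\sigma$.

Since $\lambda_+/\lambda_-=(N/\theta^2)^2$ and $\log_2(1+\theta)\geqslant\theta$, the total number of steps is at most
\[
2\Big(3+\frac2\theta\log_2(N/\theta^2)\Big)\leqslant\frac6\theta\log_2(N/\theta^2).
\]
Each step moves $Z$ by at most $7H\theta^2\alpha$, and these amounts add up to at most $D\leqslant\alpha/2$. By induction, the hypothesis of Step 2 therefore holds at every step. We end at a reward $r=u-c^\sigma$ with $u\in\cU$ and $\nrm{Z_r}\leqslant D$.

For this reward, every $\va\neq\sigma(\vs)$ has $r(\vs,\va)\leqslant r(\vs,\sigma)-5\alpha$. By \eqref{eq:osc}, $\sigma$ is greedy for $Q^*_{f+r}$. Hence
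\[
Z_r=f(\cdot,\sigma)+u+\gamma[\PP Z_r](\cdot,\sigma),
\]
and $\nrm{f(\cdot,\sigma)+u}\leqslant2D$.\qed

\subsection{Proof of Lemma~\ref{lem:glue}}
Different blocks use disjoint local states, so additive approximations on the blocks combine into a single element of $\cD$. We may thus assume that there is one block. Regard $h$ as a function of $z=(z^1,\dots,z^N)$, where $z^i=(s^i,a^i)$.

\medskip\noindent\textbf{Step 1 (Exchanging Coordinates).}
For a partition $[N]=I\cup J$, let
\[
\Delta(z,w)=h(z^I,z^J)-h(w^I,z^J)-h(z^I,w^J)+h(w^I,w^J).
\]
This quantity does not change when an element of $\cD$ is added to $h$. Call $z^i$ and $w^i$ \emph{compatible} if they are equal or have different local states. If all coordinates of $z$ and $w$ are compatible, then the four points above lie on the graph of one decentralized policy. In that case $|\Delta(z,w)|\leqslant4\beta$.

In general, for each $i$ choose $v^i$ compatible with both $z^i$ and $w^i$. If their local states differ, take $v^i=z^i$. Otherwise take any $v^i$ with another local state, which exists by rectangularity. Now $\Delta(z,w)$ is the integral of $h$ against $(\delta_{z^I}-\delta_{w^I})\otimes(\delta_{z^J}-\delta_{w^J})$. Split the first factor at $\delta_{v^I}$ and the second at $\delta_{v^J}$. This gives four terms of the compatible kind, so $|\Delta(z,w)|\leqslant16\beta$ for all $z$, $w$ and $I$.

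\medskip\noindent\textbf{Step 2 (Recombination).}
Let $M$ be the distance from $h$ to $\cD$, and suppose that $M>0$. After subtracting a best approximation, $\nrm h=M$. By linear programming duality, there is a signed measure of total variation norm one that annihilates $\cD$ and integrates $h$ to $M$. Doubling its positive and negative parts gives probability measures $\mu^+$ and $\mu^-$ with the same one-coordinate marginals, and with
\[
\E_{\mu^+}h-\E_{\mu^-}h=2M .
\]
\citet{chierichetti} use the same dual certificate for set functions.

For a probability measure $\mu=\mu_0$, let $\mu_{t+1}$ be the law of $(z^I,w^J)$. Here $z,w\sim\mu_t$, the subset $I$ is uniformly random, and all three are independent. Then $2(\E_{\mu_t}h-\E_{\mu_{t+1}}h)=\E\,\Delta(z,w)$. So each generation changes the mean of $h$ by at most $8\beta$.

A sample from $\mu_\ell$ is obtained by drawing $2^\ell$ independent samples from $\mu$, and letting each coordinate copy one of them, chosen uniformly and independently. Take $\ell=\lceil\log_2(2N^2)\rceil\leqslant2\log_2(2N)$. The $N$ choices are distinct except with probability $p\leqslant\binom N22^{-\ell}\leqslant1/4$, and $p$ does not depend on $\mu$. Given that they are distinct, the law of the sample is the product of the marginals of $\mu$. This product is the same for $\mu^+$ and $\mu^-$, so $|\E_{\mu^+_\ell}h-\E_{\mu^-_\ell}h|\leqslant2pM\leqslant M/2$. Altogether,
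\[
2M\leqslant16\ell\beta+M/2 .
\]
Hence $M\leqslant11\ell\beta\leqslant22\beta\log_2(2N)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
For the upper bound, note that $Q^*_{R+r}=Q^*_R+r+\gamma\PP(V^*_{R+r}-V^*_R)$. So $\add(Q^*_{R+r})\leqslant2\alpha$ for every $r$ in the supremum, and Lemma~\ref{lem:easy} applies.

For the lower bound we may assume that $\alpha>0$. We take $C_0=2^{32}$, without trying to optimize it. Let $L=\log_2(2NH)\geqslant2$ and $\theta=2^{-16}/(HL^2)$, so that $\theta^2=1/\Lambda$. Suppose that the supremum is less than $\theta^2\alpha$. By \eqref{eq:shift}, Assumption~\ref{ass} holds with $\varepsilon=\theta^2\alpha$. We have
\[
\log_2(N/\theta^2)=\log_2(NH^2)+4\log_2L+32\leqslant22L,
\]
and therefore $D\leqslant924\cdot2^{-16}\alpha/L<\alpha/(70L)$. Lemma~\ref{lem:path} applies. Lemma~\ref{lem:glue} with $h=f$ and $\beta=2D$ then gives
\[
\alpha=\add(f)\leqslant44LD<\alpha ,
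\]
which is a contradiction.\qed

\subsection{Proof of Corollary~\ref{cor:kernel}}
The upper bound is Lemma~\ref{lem:easy}. For the lower bound, let $r\in\cD$ have $\alpha=\add(Q^*_r)>0$. Since $Q^*_r=r+\gamma\PP V^*_r$, we have $\alpha\leqslant\nrm{V^*_r}$. Fix $0<t<\alpha/\Lambda$. Theorem~\ref{thm:main} gives $r'\in\cD$ with $\nrm{V^*_{r'}}\leqslant2\nrm{V^*_r}$ and $\price(r')\geqslant\igm(Q^*_{r'})>t$. Here $V^*_{r'}\neq0$, as otherwise $Q^*_{r'}=r'$ would satisfy IGM. So $\mathsf{PoD}(\PP)\geqslant t/(2\nrm{V^*_r})$. It remains to take the supremum over $t$ and $r$.\qed

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}
In each case we bound $\igm$ from above and $\add$ from below. Rescaling $R$ then gives the stated normalization.

\medskip\noindent\textbf{(a)} We use entropy, whose approximate linearity underlies the example of \citet{ribe}. Let the local states be $\{0,1\}$ and the local actions be $[N]$. Let $R(\vs,\va)=\mathrm{Ent}(\va)$ be the entropy, in bits, of the empirical distribution of $a^1,\dots,a^N$. A uniformly random constant vector and a uniformly random permutation have the same marginals. Their rewards are $0$ and $\log_2N$, so $\add(R)\geqslant\frac12\log_2N$.

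Given $r\in\cD$, choose a decentralized $\sigma$ that maximizes
\[
\Psi(\sigma)=2\,\mathrm{Ent}(\sigma)+\sum_{i}\sum_{x\in\{0,1\}}r_i(x,\sigma^i(x)),
\]
where $\mathrm{Ent}(\sigma)$ is the empirical entropy of all $2N$ actions $\sigma^i(x)$. The entropy of an equal mixture of two distributions exceeds their average entropy by an amount in $[0,1]$. So for any state $\vs$, its coordinatewise complement $\bar\vs$, and any decentralized $\sigma'$,
\[
0\leqslant\Psi(\sigma')-(R+r)(\vs,\sigma')-(R+r)(\bar\vs,\sigma')\leqslant2 .
\]
Compare $\sigma$ with the decentralized policy that plays $\va$ at $\vs$ and $\sigma(\bar\vs)$ at $\bar\vs$. This gives $(R+r)(\vs,\va)\leqslant(R+r)(\vs,\sigma)+2$. Hence $\igm(R+r)\leqslant2$.

\medskip\noindent\textbf{(b)} Agent 2 has one action and a state $s^2\in\{0,1\}$ that never changes. Agent 1 is \emph{on} or \emph{off}, and off is absorbing with zero reward. When on, it may \emph{wait}, which earns $1$ and keeps it on, or \emph{stop}, which earns $s^2$ and turns it off. Waiting is optimal, so when agent 1 is on, $Q^*_R$ equals $H$ for waiting and $s^2$ for stopping. The mixed difference of $Q^*_R$ in $(s^2,a^1)$ has absolute value $1$, whereas it vanishes for functions of the form \eqref{eq:form}. So $\add(Q^*_R)\geqslant1/4$.

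Now add any $r\in\cD$. The term of agent 2 does not affect advantages, and we drop it. In the off state, the optimal action does not depend on $s^2$. In the on state, waiting forever returns $w$ and stopping returns $s^2+v$, for some constants $v$ and $w$. If $v\geqslant w$, stopping is optimal for both values of $s^2$. Otherwise, waiting has advantage $-(1-\gamma)\max\{0,s^2+v-w\}\geqslant-1/H$. Hence $\igm(Q^*_{R+r})\leqslant1/H$.

\medskip\noindent\textbf{(c)} Let $\bS=\{0,1,\dots,N\}$. Agent $i$ cannot distinguish the states $0$ and $i$, and observes every other state exactly. The actions are $\pm1$. The reward is $|\sum_ia^i|$ in state $0$, and zero elsewhere. In state $0$, its average is $N$ over the pair $\pm(1,\dots,1)$, and $0$ over a pair $\pm\va$ with $\sum_ia^i=0$. Both pairs have the same marginals, so $\add(R)\geqslant N/2$.

Given $r\in\cD$, let $\va_*$ be optimal in state $0$. Let agent $i$ play $a^i_*$ on the cell $\{0,i\}$, and maximize $r_i$ elsewhere. In state $i$, only agent $i$ can be suboptimal. Flipping one action changes $R(0,\cdot)$ by at most $2$, so by the optimality of $\va_*$ its loss is at most $2$. Hence $\igm(R+r)\leqslant2$.\qed

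\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}
\textbf{Step 1 (All Decentralized Policies).}
Fix $\sigma$, and let $R'=R-2Q_{\max}\sum_i\one\{a^i\neq\sigma^i(s^i)\}$. Then $V^\sigma_{R'}=V^\sigma_R$ and $A^\sigma_{R'}\leqslant0$, so $\sigma$ is optimal for $R'$. Consequently, $V^*_{R'}=V^\sigma_R$ and $\add(Q^*_{R'})=\add(Q^\sigma_R)\leqslant Q_{\max}$. Apply Theorem~\ref{thm:main} to $R'$. Every reward in its supremum lies in $R+\cD$ and has an optimal value function of norm at most $2Q_{\max}$. Hence $\add(Q^\sigma_R)\leqslant\Lambda\varepsilon^\star$. Subtracting $V^\sigma_R=Q^\sigma_R(\cdot,\sigma)$ cancels the baseline, so $A^\sigma_R$ is within $2\Lambda\varepsilon^\star$ of $\cD$.

\medskip\noindent\textbf{Step 2 (Regression).}
Write $z^i=(s^i,a^i)$. Under the uniform distribution, the orthogonal projection onto $\cD$ is
\[
\Proj h=\sum_i\E[h\mid z^i]-(N-1)\E h,
\]
as in \citet{dou}. Its kernel is $G(z,w)=m\sum_i\one\{z^i=w^i\}-(N-1)$, which satisfies $\E_wG(z,w)^2=G(z,z)\leqslant Nm$. By Cauchy--Schwarz, $\nrm{\Proj h}\leqslant\sqrt{Nm}\nrm h$. With Step 1, this gives
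\[
\nrm{\Proj A^\sigma_R-A^\sigma_R}\leqslant2(1+\sqrt{Nm})\Lambda\varepsilon^\star\leqslant4\sqrt{Nm}\,\Lambda\varepsilon^\star .
\]
In iteration $k$, each label satisfies $|Y_j|\leqslant2Q_{\max}$, and its conditional mean is within $2\gamma^KQ_{\max}$ of $A^{\sigma_k}_R(\vs_j,\va_j)$. Apply Hoeffding's inequality conditionally on $\sigma_k$, and take a union bound. With probability at least $1-\delta$, all $NmK$ estimates $\hat q_i(x,a)$ are within
\[
\zeta=2mQ_{\max}\sqrt{2\log(2NmK/\delta)/n}+2\gamma^KQ_{\max}
\]
of $\E[A^{\sigma_k}_R\mid z^i=(x,a)]$. On this event, $\sum_i\hat q_i$ plus a function of the state is within $\xi=4\sqrt{Nm}\,\Lambda\varepsilon^\star+N\zeta$ of $Q^{\sigma_k}_R$.

\medskip\noindent\textbf{Step 3 (Error Propagation).}
Write $V_k=V^{\sigma_k}_R$, and let $T$ be the Bellman optimality operator. Since $\sigma_{k+1}$ is greedy for $\sum_i\hat q_i$,
\[
Q^{\sigma_k}_R(\cdot,\sigma_{k+1})\geqslant TV_k-2\xi\geqslant V_k-2\xi .
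\]
It follows that $V_{k+1}\geqslant V_k-2H\xi$. Therefore
\[
V_{k+1}\geqslant Q^{\sigma_k}_R(\cdot,\sigma_{k+1})-2\gamma H\xi\geqslant TV_k-2H\xi ,
\]
and $\nrm{V^*_R-V_{k+1}}\leqslant\gamma\nrm{V^*_R-V_k}+2H\xi$. Iterating gives $\nrm{V^*_R-V_K}\leqslant2\gamma^KQ_{\max}+2H^2\xi$. Substituting the value of $\xi$ yields the stated bound.\qed

\end{document}
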